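# Who Can Cooperate before a Deadline? A Folk Theorem up to Scale for Revision Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a revision game, players may change their prepared actions at Poisson times, and only the actions standing at a deadline are paid. The known characterizations of cooperation concern symmetric two-player games and particular strategies. We treat any number of players, compact action sets, continuous payoffs and all perfect public equilibria, including mixed ones. Revisions are simultaneous, a public lottery is available, and each action produces its own independent public signal.

We attach a differential equation to the stage game, and call a player *active* if her coordinate of its largest solution leaves zero. A player's equilibrium payoff can differ from her Nash payoff if and only if she is active. Moreover, measured from a Nash payoff, the equilibrium payoffs over all horizons generate the same closed cone as those of the infinitely repeated game in which the inactive players are myopic.

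Under perfect monitoring, or errors that replace an action by a random one with probability below one, we obtain a necessary and sufficient condition for cooperation. With full dimensionality we also obtain one for a folk theorem up to scale. Both results persist when retaliation is limited to an arbitrarily small fraction of the remaining time. Under this monitoring, finite two-player games with a unique Nash payoff never admit cooperation, whereas some finite three-player games do.

## 1 Introduction

### 1.1 Background and Related Works

Traders before a market opens and candidates before an election both adjust plans that take effect at a fixed time. Kamada and Kandori [13] model such situations as revision games. Since no revision is ever known to be the last, cooperation need not unravel. Their main characterization covers symmetric two-player games with one-dimensional actions and monotone payoffs, played with symmetric grim trigger strategies. Mikami [15] recently corrected their condition for cooperation and extended it within the same class of strategies.

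Hao, Shi, Su and An [11] ask how much retaliation cooperation requires. Their Limited Retaliation strategies answer a deviation with the Nash action for a fraction $k$ of the remaining time, and outperform grim trigger in simulations with errors. They leave asymmetric play open. Other work studies coordination and opposing-interest games [5], zero-sum games [9] and the existence of Markov equilibria [14].

To our knowledge, two basic questions have remained unanswered. Which stage games admit cooperation when the form of the strategies is unrestricted? Which payoffs can then be reached?

For repeated games, folk theorems answer the corresponding questions. They cover infinite horizons [8], short-run players [7] and finite horizons [3, 10, 16]. The finite-horizon results start from multiple Nash payoffs, which the leading examples of revision games lack. Closer in spirit are Bernheim and Dasgupta [4], who sustain cooperation in smooth games when the probability of continuing tends to zero.

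### 1.2 Intuition and Contribution

Suppose that future play can move player $i$'s payoff by $\varepsilon_i$. Then she can be induced to take actions that cost her up to about $\varepsilon_i$. These actions move the payoffs of all players over some range $F(\varepsilon)$, which can be used for retaliation slightly earlier in the game. Read backward from the deadline, this feedback is the equation $\varepsilon'=F(\varepsilon)$ with $\varepsilon(0)=0$. If the Nash payoff is unique, zero is a solution, and it corresponds to backward induction. We show that the *largest* solution governs the revision game.

Our contributions, for the model of Section 2, are the following.

1. The largest solution identifies exactly the players whose payoffs can be moved. Retaliation lasting one revision suffices to move them (Theorem 1).

2. Up to scale and closure, the revision game has the same equilibrium payoffs as the infinitely repeated game in which the other players are myopic (Theorem 2). No symmetry, smoothness or dimension assumption is needed.

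3. Under perfect monitoring or random errors, all players can gain over a Nash equilibrium if and only if such a gain is feasible and all are active. With full dimensionality, activity of all players is equivalent to a folk theorem up to scale (Theorem 3). Any limit $k\in(0,1)$ on retaliation preserves these conclusions (Corollary 1).

4. Under the same monitoring, we verify the condition for regular smooth games with externalities. For finite games with rational payoffs we show that it is decidable. Among finite games with a unique Nash payoff, cooperation needs three players (Section 6).

5. Forgiving strategies can outperform grim trigger even without errors. They sustain cooperation in a game where grim trigger sustains none. In the linear Cournot duopoly they attain 83.6% of the collusive surplus, against 71.4% for the best symmetric grim trigger (Section 7).

Several tools are borrowed. Tracking the deterrable gain instead of the action is Mikami's approach to the scalar trigger problem [15]. Decomposition into a current action and a continuation value, and monotonicity in the discount factor, come from [2]. Independent individual signals are the product structure of [7]. Lemma 5 adapts the argument of [8], and Section 7 uses Abreu's stick-and-carrot idea [1].

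## 2 Revision Game Model

**Game Setting.** The players are $N=\{1,\dots,n\}$. Player $i$ has a compact metric action set $A_i$, and the payoff function $\pi:A=\prod_iA_i\to\mathbb R^n$ is continuous. A *profile* $\alpha$ consists of independent mixed actions. We fix a possibly mixed Nash equilibrium $\alpha^N$ and normalize
$$\pi(\alpha^N)=0.$$
Inequalities between vectors are coordinatewise.

Throughout, $t$ is the time remaining until the deadline. The players move at $t=T$, and again at each arrival of a Poisson process. We choose the time unit so that its rate is $1$. At every move the players observe a uniform public lottery $\omega\in[0,1]$ and then all choose their actions anew. The last move determines the payoffs.

After a move, each action $a_i$ produces a public signal $y_i$ in a standard Borel space. Its law depends only on $a_i$, in a Borel way, and the signals are independent given the actions. The main case is the following.

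**Definition 1 (Error Model).** With probability $1-\rho$, the signal $y_i$ equals $a_i$. With probability $\rho\in[0,1)$, it is drawn from a fixed distribution on $A_i$.

Perfect monitoring is the case $\rho=0$. If errors change the action itself, as in the simulations of [11], then $\pi$ denotes the expected payoff of the intended actions.

**Equilibrium Concept.** A history $h$ lists past times, lotteries and signals, together with the current time and lottery. A strategy profile is a Borel map $h\mapsto\alpha(h)$. It is an *equilibrium* if no player gains by any deviation after any history. This is perfect public equilibrium, and under perfect monitoring it is subgame perfect equilibrium.

Let $E(T)$ be the set of equilibrium payoffs at horizon $T$. An equilibrium is *cooperative* if every player's payoff is strictly positive.

## 3 One-Revision Retaliation Strategies

### 3.1 Formalization of Retaliation Capacity

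**Definition 2 (Payoff Spread).** Let $\varepsilon\in\mathbb R^n_+$. A profile $\alpha$ is *$\varepsilon$-enforceable* if there are Borel bonuses $b_i(y_i)\in[0,\varepsilon_i]$ such that $\alpha$ is a Nash equilibrium for the payoffs $\pi_i(a)+\mathbb E[b_i(y_i)\mid a_i]$. The *payoff spread* is
$$F_i(\varepsilon)=\sup\{\pi_i(\alpha)-\pi_i(\alpha'):\ \alpha,\alpha'\text{ are }\varepsilon\text{-enforceable}\}.$$

The map $F$ is nonnegative, bounded and nondecreasing, but it need not be continuous. Call a nondecreasing function $\varepsilon:[0,\infty)\to\mathbb R^n_+$ a *subsolution* if $\varepsilon(t)\le\int_0^tF(\varepsilon(s))\,ds$ for all $t$.

Let $\varepsilon^*$ be the pointwise supremum of all subsolutions. By monotonicity of $F$, it is a subsolution, and so is the function $\int_0^tF(\varepsilon^*(s))\,ds$, which lies above it. Therefore
$$\varepsilon^*(t)=\int_0^tF(\varepsilon^*(s))\,ds. \tag{1}$$
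Thus $\varepsilon^*$ is the largest solution of $\varepsilon'=F(\varepsilon)$, $\varepsilon(0)=0$.

**Definition 3 (Active Player).** We call $\varepsilon^*$ the *retaliation capacity*. Player $i$ is *active* if $\varepsilon_i^*(t)>0$ for some $t$. The set of active players is $S$.

The integrand in (1) is nondecreasing. Hence
$$\varepsilon_i^*(t)\to\infty\ \text{ for } i\in S,\qquad F_i(\varepsilon^*(t))=0\ \text{ for all } t \text{ and } i\notin S. \tag{2}$$

In the error model, enforceability is explicit. Define the deviation gain
$$g_i(a_i;\alpha)=\max_{a_i'}\pi_i(a_i',\alpha_{-i})-\pi_i(a_i,\alpha_{-i}).$$
The expected bonus is $(1-\rho)b_i(a_i)$ plus a constant. So $\alpha$ is $\varepsilon$-enforceable if and only if
$$g_i(a_i;\alpha)\le(1-\rho)\varepsilon_i\quad\text{for every } i \text{ and }\alpha_i\text{-almost every }a_i. \tag{3}$$
For sufficiency, take $b_i=\min\{g_i/(1-\rho),\varepsilon_i\}$. The substitution $\varepsilon(t)\mapsto(1-\rho)\varepsilon(t/(1-\rho))$ then shows that, for a given $\pi$, the set $S$ does not depend on $\rho$.

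### 3.2 Algorithm for Implementing the Strategies

Put $\eta(t)=\varepsilon^*(t/(4n))$. For each player $j$ and time $t$, choose a reward $\alpha^{j+}(t)$ and a retaliation $\alpha^{j-}(t)$. Both are $\eta(t)$-enforceable, and
$$\pi_j(\alpha^{j+}(t))-\pi_j(\alpha^{j-}(t))\ge\tfrac12F_j(\eta(t)).$$

These profiles and their bonuses can be taken piecewise constant in $t$, and hence Borel. Where $F_j(\eta(t))=0$, use $\alpha^N$ twice. For each integer $l$, the set $\{t:2^l<F_j(\eta(t))\le2^{l+1}\}$ is an interval. Cut it into countably many intervals that contain their left endpoints. On each, use a pair that is enforceable at the left endpoint and has payoff gap above $2^l$.

Define the vectors
$$G^j(t)=\frac1n\int_0^t\big[\pi(\alpha^{j+}(s))-\pi(\alpha^{j-}(s))\big]ds.$$
By (1),
$$G^j_j(t)\ge\frac1{2n}\int_0^tF_j\big(\varepsilon^*(s/(4n))\big)ds=2\eta_j(t). \tag{4}$$

> **Algorithm 1: One-revision retaliation**
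>
> *Input:* a horizon $T$ and an $\eta(T)$-enforceable profile $\alpha^0$.
>
> 1. Prescribe $\alpha^0$ at the first move.
> 2. Suppose that $\alpha$, with bonuses $b$, was prescribed at time $t$ and that $y$ was observed. For each $j$ set
> $$p_j=\frac12+\frac{b_j(y_j)-\mathbb E[b_j\mid\alpha_j]}{G^j_j(t)},$$
> with $p_j=\frac12$ if $G^j_j(t)=0$.
> 3. At the next move, at time $\tau$, use the lottery to draw a player $j$ uniformly. Prescribe $\alpha^{j+}(\tau)$ with probability $p_j$ and $\alpha^{j-}(\tau)$ otherwise. Return to step 2.

By (4), $p_j\in[0,1]$. If the players conform at a move, every $p_j$ has mean $\frac12$, whatever was prescribed. A single deviation therefore changes the distribution of play at the next revision only.

## 4 Equilibrium Condition

This section shows that Algorithm 1 is an equilibrium, and that no equilibrium can move the payoff of an inactive player.

### 4.1 One-Shot Deviation Principle

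For a history $h$ at time $t$, define the *value* $v(h)$ as $e^t$ times the expected payoff from $h$. There is no further move with probability $e^{-t}$, and the next move has density $e^{-(t-\tau)}$ at $\tau<t$. Hence
$$v(h)=\pi(\alpha(h))+\mathbb E[w(h,y)\mid\alpha(h)],\qquad w(h,y)=\int_0^t\!\!\int_0^1v(h,y,\tau,\omega)\,d\omega\,d\tau. \tag{5}$$

**Lemma 1 (One-Shot Deviation Principle).** The value is the only bounded measurable solution of (5). A strategy profile is an equilibrium if and only if, at every $h$, the profile $\alpha(h)$ is a Nash equilibrium for the payoffs $\pi(a)+\mathbb E[w(h,y)\mid a]$.

*Proof.* If two solutions differ by at most $M$, then $m$ iterations of (5) bound their difference by $MT^m/m!$. This gives uniqueness.

Playing $a$ at $h$ and conforming afterwards pays $e^{-t}(\pi(a)+\mathbb E[w\mid a])$, which gives necessity. Conversely, earlier actions become irrelevant to payoffs once a new move occurs. By induction, no deviation confined to the next $m$ moves is profitable. Payoffs are bounded and the probability of more than $m$ moves tends to zero, so no deviation is profitable. ∎

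Write $V(t)=e^tE(t)$. A *continuation* at time $t$ is a Borel family of equilibria, one for each horizon $\tau<t$. Its value is the integral over $\tau$ of their values. Let $U(t)$ be the set of values of continuations. In an equilibrium, $w(h,y)\in U(t)$ for every $y$.

**Lemma 2.** The sets $U(t)\subseteq V(t)$ are convex, contain $0$ and are nondecreasing in $t$. Moreover,
$$cV(t)\subseteq U(t+c)\quad(c>0),\qquad e^{-t}U(t)\subseteq E(T)\quad(T\ge t).$$
In particular, $\mathcal V=\bigcup_tV(t)$ is a convex cone.

*Proof.* The lottery gives convexity, and always playing $\alpha^N$ gives $0$. Playing $\alpha^N$ until time $t$ and then following a continuation gives the last inclusion. Its case $T=t$ is $U(t)\subseteq V(t)$.

An equilibrium of horizon $t$ can be *padded* to any horizon $t'>t$. Keep its first move. If the next move falls in $[t,t')$, play $\alpha^N$ from then on, and otherwise proceed as before. This leaves $w$ unchanged, so the incentives and the value are unchanged. Continuations are padded in the same way.

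Finally, let $v\in V(t)$. At time $t+c$, start a padded equilibrium of value $v$ if the next move falls in $[t,t+c)$, and play $\alpha^N$ forever otherwise. This continuation has value $cv$. ∎

### 4.2 Necessary and Sufficient Condition

**Lemma 3.** Algorithm 1 is an equilibrium. Its value is $\pi(\alpha^0)+z(T)$, where $z(T)$ does not depend on $\alpha^0$.

*Proof.* Let $\bar\pi(t)$ be the average of the $2n$ vectors $\pi(\alpha^{j\pm}(t))$. Put $z(t)=\int_0^te^{t-s}\bar\pi(s)\,ds$, so that $z(t)=\int_0^t(\bar\pi+z)\,ds$. For the candidate value $v(h)=\pi(\alpha(h))+z(t)$, formula (5) gives
$$w(h,y)=z(t)+\sum_j\big(p_j-\tfrac12\big)G^j(t).$$
The mean of this vector is $z(t)$, so the candidate is the value.

In coordinate $i$, the term $j=i$ equals $b_i(y_i)$ minus a constant. This also holds when $G_i^i(t)=0$, since then $b_i=0$ by (4). The other terms depend only on signals that player $i$ does not influence. Her incentives are therefore those of Definition 2, and Lemma 1 applies. ∎

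For a set $X\subseteq\mathbb R^n$, let $\operatorname{width}_iX=\sup\{x_i-x_i':x,x'\in X\}$.

**Theorem 1 (Active Players).** For every player $i$ and horizon $T$,
$$F_i\big(\varepsilon^*(T/(4n))\big)\ \le\ e^T\operatorname{width}_iE(T)\ \le\ (1+Te^T)\,F_i\big(\varepsilon^*(Te^T)\big).$$
Hence player $i$ has a nonzero equilibrium payoff at some horizon if and only if she is active. An inactive player plays a stage-game best reply at every history of every equilibrium.

*Proof.* The lower bound follows by varying $\alpha^0$ in Lemma 3.

For the upper bound, put $D_i(t)=\operatorname{width}_iU(t)$. This function is finite and nondecreasing. Take a history $h$ at time $t$ in any equilibrium, and set
$$b_i(y_i)=\mathbb E\big[w_i(h,y_i,y_{-i})\mid\alpha_{-i}(h)\big]-\inf_{u\in U(t)}u_i\ \in[0,D_i(t)].$$
The signals are independent, so this bonus gives player $i$ the same incentives as $w_i$. By Lemma 1,
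$$\alpha(h)\text{ is }D(t)\text{-enforceable}. \tag{6}$$
Together with (5), this gives
$$\operatorname{width}_iV(t)\le F_i(D(t))+D_i(t). \tag{7}$$

Integrating the difference between two continuations, we get $D(t)\le\int_0^t[F(D(s))+D(s)]\,ds$. Gronwall's inequality then yields
$$D(t)\le e^T\int_0^tF(D(s))\,ds\qquad(t\le T).$$
After a change of variables, this says that $s\mapsto D(\min\{se^{-T},T\})$ is a subsolution. Therefore
$$D(T)\le\varepsilon^*(Te^T)\le Te^TF(\varepsilon^*(Te^T)).$$
Substituting into (7) proves the upper bound.

Since $0\in E(T)$, the two bounds and (1) give the equivalence. If $i$ is inactive, then $D_i=0$, and (6) says that she plays a best reply. ∎

## 5 Equilibrium Payoffs

Theorem 1 does not yet give cooperation. The vector $z(T)$ in Lemma 3 may be negative, because the rewards and retaliations needed near the deadline can be costly. The key step of this section makes that cost negligible relative to the gains it supports.

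### 5.1 Equivalence with Repeated Games

Consider the infinitely repeated game with the same stage game, signals and lottery, and with discount factor $\delta\in(0,1)$. Players in $S$ maximize discounted payoffs. The others are *myopic*: they play a stage-game best reply at every public history.

Let $R(\delta)\subseteq\mathbb R^n$ be the set of average discounted payoffs of its perfect public equilibria. Let $K$ be the closed convex cone generated by $\bigcup_\delta R(\delta)$.

**Lemma 4 (Simulation).** For every $\delta$, the set $R(\delta)$ lies in the closure of $\mathcal V$.

*Proof.* Fix an equilibrium of the repeated game. For a public history $h$, taken here before the current lottery, let $u(h)$ be the expected discounted *sum* of payoffs from $h$. Let $\alpha(h,\omega)$ be the prescribed profile.

*Step 1: the profiles are enforceable.* Averaging over the other players' signals, as in the proof of (6), shows that every $\alpha(h,\omega)$ is enforceable with uniformly bounded bonuses that vanish outside $S$. By (2), there is one time $t$ at which all these profiles are $\eta(t)$-enforceable.

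The profile $\alpha^N$ is also $\eta(t)$-enforceable. By (2) again, all these profiles give each inactive player the payoff $0$. Thus $u_i=0$ for $i\notin S$. Consequently $\alpha(h,\omega)$ is a Nash equilibrium, for all $n$ players, of the game with payoffs
$$\pi(a)+\delta\,\mathbb E[u(h,\omega,y)\mid a]. \tag{8}$$

*Step 2: all values are realized with a common offset.* Let $L$ be the linear span of the vectors $\pi(\alpha(h,\omega))$. The set of all $u(h)$ is a bounded subset of $L$. Choose a basis of $L$ among these payoff vectors, and let $\Delta$ be the simplex whose vertices are the basis and $0$. Lemma 3 gives $z(t)+\Delta\subseteq V(t)$.

Take $c$ in the relative interior of $\Delta$, and $M$ so large that $c+u(h)/M\in\Delta$ for every $h$. Put $\zeta=M(z(t)+c)$ and $T_1=t+M$. By Lemma 2,
$$u(h)+\zeta\in M(z(t)+\Delta)\subseteq V(T_1).$$
Fix one equilibrium for each vertex of $M(z(t)+\Delta)$, and mix them according to barycentric coordinates. We obtain a Borel family of equilibria of horizon $T_1$, indexed by $h$, with values $u(h)+\zeta$.

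*Step 3: the offset is discounted away.* Suppose we have such a family at horizon $T_1+m$, with values $u(h)+\delta^m\zeta$. At horizon $T_1+m+1$, first play $\alpha(h,\omega)$ and observe $y$. If the next move falls in $[T_1+m,\,T_1+m+\delta]$, start the padded equilibrium indexed by $(h,\omega,y)$. Otherwise play $\alpha^N$ forever.

The continuation value is
$$\delta\,u(h,\omega,y)+\delta^{m+1}\zeta.$$
By (8) and Lemma 1, this is a Borel family of equilibria, with values $u(h)+\delta^{m+1}\zeta$.

By induction, $u(h)+\delta^m\zeta\in\mathcal V$ for all $m$. Let $m\to\infty$ at the initial history and multiply by $1-\delta$. ∎

**Theorem 2 (Equivalence).**

(a) For every horizon $T$, we have $E(T)\subseteq R(1-e^{-T})$.

(b) The closed cone generated by $\bigcup_TE(T)$ equals $K$.

(c) For every compact set $C$ in the relative interior of $K$, there is $T_0$ with $C\subseteq U(T_0)$. Consequently
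$$e^{-T_0}C\subseteq E(T)\qquad\text{for all }T\ge T_0.$$

*Proof.* (a) Fix an equilibrium of the revision game and put $\delta=1-e^{-T}$. We use its histories as the states of a repeated-game strategy. In a state $h$ with time $t$, play $\alpha(h)$ and observe $y$. With probability
$$q=\frac{e^t-1}{e^T-1},$$
pass to $(h,y,\tau,\omega)$, where $\tau$ has density $e^\tau/(e^t-1)$ on $(0,t)$ and $\omega$ is uniform. Otherwise remain at $h$.

Assign the payoff $e^{-t}v(h)$ to state $h$. Playing $a$ there yields
$$(1-\delta)\pi(a)+\delta q\,\frac{\mathbb E[w\mid a]}{e^t-1}+\delta(1-q)e^{-t}v(h)
=e^{-T}\big(\pi(a)+\mathbb E[w\mid a]\big)+(e^{-t}-e^{-T})v(h).$$
Under $\alpha(h)$ this equals $e^{-t}v(h)$, so the assigned payoffs are the true ones. By Lemma 1, no one-shot deviation is profitable, which suffices under discounting. By Theorem 1, the inactive players act myopically. This proves (a).

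(b) The cone generated by $\bigcup_TE(T)$ is $\mathcal V$. Part (a) gives $\mathcal V\subseteq K$, and Lemmas 2 and 4 give $K\subseteq\overline{\mathcal V}$.

(c) A convex set and its closure have the same relative interior. So $C$ is covered by finitely many simplices with vertices in $\mathcal V$. By Lemma 2, all these vertices lie in a single convex set $U(T_0)$, and $e^{-T_0}U(T_0)\subseteq E(T)$. ∎

Up to closure, a deadline thus has two effects. It makes the inactive players myopic, and it shrinks payoffs toward the Nash payoff.

**Remark 1.** The payoffs in (c) need no lottery if strategies may be universally measurable. By the Dvoretzky–Wald–Wolfowitz theorem in the form of [6], every bounded Borel $f:[0,t]\times[0,1]\to\mathbb R^n$ admits a Borel $\varphi$ with $\int f(\tau,\varphi(\tau))\,d\tau=\iint f$. Apply this to $f=v(h,y,\cdot,\cdot)$. The triples $(h,y,\varphi)$ satisfying the identity form a Borel set, with $\varphi$ viewed in $L^1$. The Jankov–von Neumann theorem therefore selects $\varphi$ universally measurably in $(h,y)$. Replace each later lottery by $\varphi(\tau)$. The first move is $\alpha^N$ and no $w(h,y)$ changes, so Lemma 1 still applies.

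### 5.2 Cooperation and the Folk Theorem

We now specialize to the error model. Let $\Phi$ be the convex hull of $\pi(A)$. The feasible and individually rational set is
$$\Phi^*=\Big\{v\in\Phi:\ v_i\ge\min_{\alpha_{-i}}\max_{a_i}\pi_i(a_i,\alpha_{-i})\text{ for all }i\Big\}.$$
The next lemma follows the method of [8]. We include a proof because our action sets may be infinite.

**Lemma 5.** In the error model, suppose that $S=N$. Let $O$ be either (A) the interior of $\Phi^*$ in $\mathbb R^n$, or (B) the set of strictly positive vectors in the relative interior of $\Phi$. Then $O$ lies in the relative interior of $K$.

*Proof.* Assume that $O$ is nonempty, and let $L$ be the linear span of $\Phi$. No coordinate vanishes identically on $L$. Since $0\in\Phi$, the set $O$ is open in $L$. As $K\subseteq L$, it suffices to show that every closed ball $W\subseteq O$ of $L$ lies in some $R(\delta)$.

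We claim that each unit vector $p\in L$ admits a profile $\alpha$ and bounded Borel transfers $\xi(y)\in L$ such that $\alpha$ is a Nash equilibrium for $\pi(a)+\mathbb E[\xi\mid a]$, and
$$\mathbb E[\xi\mid\alpha]=0,\qquad p\cdot\xi=0,\qquad p\cdot\pi(\alpha)>\max_{v\in W}p\cdot v. \tag{9}$$

Let $I$ be the set of players whose coordinate, as a function on $L$, is a multiple of $v\mapsto p\cdot v$. Choose $\alpha$ as follows.

- If none of these multiples is negative, take a pure profile maximizing $p\cdot\pi$.
- If one is negative in case (A), then $I=\{i\}$ and $p\cdot v=-v_i$. Let the others minmax $i$, and let $i$ play a best reply.
- If one is negative in case (B), then $p\cdot v<0$ on $W$. Take $\alpha^N$.

In each case the inequality in (9) holds and the players in $I$ play best replies. For $i\notin I$, choose $u^i\in L$ with $p\cdot u^i=0$ and $u^i_i=1$. Put $b_i=g_i(\cdot\,;\alpha)/(1-\rho)$ and
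$$\xi(y)=\sum_{i\notin I}\big(b_i(y_i)-\mathbb E[b_i\mid\alpha_i]\big)u^i.$$
Players outside $I$ become indifferent among all their actions, and players in $I$ cannot affect $\xi$. The claim follows.

Let $c$ be the center of $W$, and let $v^0$ be a boundary point with outward normal $p$. For $v\in W$ near $v^0$, play the profile $\alpha$ of the claim and promise the continuation payoff
$$v'(y)=v+\beta\big(v-\pi(\alpha)+\xi(y)\big),\qquad\beta=(1-\delta)/\delta.$$
This enforces $\alpha$ and delivers $v$. Moreover,
$$|v'-c|^2=|v-c|^2+2\beta\,(v-c)\cdot\big(v-\pi(\alpha)+\xi\big)+O(\beta^2).$$
By (9), the inner product is negative and bounded away from zero for $v$ near $v^0$, uniformly in $y$. Hence $v'(y)\in W$ for all small $\beta$. Near an interior point of $W$, the same holds with $\alpha^N$ and $\xi=0$.

Finitely many of these neighborhoods cover $W$. For $\delta$ near $1$, they define a Borel strategy whose state is the promised payoff in $W$ and which has no profitable one-shot deviation. Thus $W\subseteq R(\delta)$. ∎

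**Theorem 3 (Folk Theorem up to Scale).** Consider the error model with any $\rho\in[0,1)$.

(a) A cooperative equilibrium exists at some horizon if and only if all players are active and $\Phi$ contains a strictly positive vector. In that case, one fixed strictly positive payoff belongs to $E(T)$ for all large $T$.

(b) Suppose that $\Phi^*$ has nonempty interior. Then all players are active if and only if every compact $C\subseteq\operatorname{int}\Phi^*$ admits a time $T_0$ with $e^{-T_0}C\subseteq E(T)$ for all $T\ge T_0$.

*Proof.* Lemma 5 and Theorem 2(c) give sufficiency in both parts. For necessity, each conclusion yields an equilibrium payoff with no zero coordinate, so Theorem 1 gives $S=N$. In (a), that payoff also lies in $\Phi$. ∎

**Remark 2.** The scale factor cannot be dropped in general. Suppose that the Nash payoff is unique and that the maximal social welfare $m=\max_a\sum_i\pi_i(a)$ is positive. By compactness, the payoffs of $\varepsilon$-enforceable profiles tend to $0$ with $\varepsilon$. Since $D(t)\to0$ as $t\to0$, (6) gives a time $t_0>0$ such that every equilibrium move at $t\le t_0$ has welfare at most $m/2$. The last move is of this kind with probability at least $1-e^{-t_0}$. Equilibrium welfare therefore stays bounded away from $m$ at all horizons.

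### 5.3 Limited Retaliation

Following the time limit of [11], we say that a strategy profile has *$k$-limited retaliation* if $(0,T]$ splits into slots with two properties. Each slot lies in an interval of the form $[(1-k)t,t]$, and play in a slot depends only on events in that slot. A deviation at time $t$ is then entirely forgotten after time $(1-k)t$. Unlike [11], we do not require retaliation to use the Nash action.

**Corollary 1.** Let $C$ and $T_0$ be as in Theorem 2(c), and let $k\in(0,1)$. For $T\ge T_0/k$, every vector in $e^{-T_0/k}C$ is the payoff of an equilibrium with $k$-limited retaliation. In particular, Theorem 3 remains true when only such equilibria are allowed.

*Proof.* Let $v\in C\subseteq U(T_0)$ and $T_1=T_0/k$. The slot $((1-k)T_1,T_1)$ has length $T_0$. In it, run a continuation of value $v$, treating the end of the slot as the deadline. Play $\alpha^N$ at all other times.

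Play in the slot is paid only if no move follows the slot. This event is independent of that play and has probability $e^{-(T_1-T_0)}$. All payoffs within the slot are thus multiplied by one positive constant, which preserves incentives. The expected payoff is $e^{-(T_1-T_0)}e^{-T_0}v=e^{-T_1}v$. ∎

## 6 Computation of the Active Players

This section concerns the error model. Since $S$ does not depend on $\rho$, we use (3) with $\rho=0$.

We will use one observation several times. If, for some $c,s_0>0$,
$$F_i(s,\dots,s)\ge c\sqrt s\qquad\text{for all }i\text{ and }s\le s_0, \tag{10}$$
then all players are active. Indeed, $\varepsilon_i(t)=\min\{(ct/2)^2,s_0\}$ is a subsolution.

### 6.1 Smooth Games

**Proposition 1.** Suppose that the action sets are Euclidean, that $\alpha^N$ is a pure interior profile $a^N$, and that $\pi$ is $C^2$ near $a^N$. Suppose that, for every $i$, the action $a_i^N$ is the unique best reply to $a^N_{-i}$, the Hessian of $\pi_i$ in $a_i$ is negative definite at $a^N$, and the full gradient $\nabla\pi_i(a^N)$ is nonzero. Then all players are active.

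*Proof.* For $a$ near $a^N$, player $i$'s best replies lie near $a_i^N$. There $\pi_i$ is uniformly strongly concave in $a_i$, and its gradient in $a_i$ at $a$ is $O(|a-a^N|)$. Her deviation gain is therefore $O(|a-a^N|^2)$. So all pure profiles within a distance of order $\sqrt s$ from $a^N$ are $(s,\dots,s)$-enforceable. Since $\nabla\pi_i(a^N)\neq0$, condition (10) holds. ∎

This covers linear Cournot oligopolies with any number $n\ge2$ of firms and unequal costs, provided the equilibrium is interior. The Prisoner's Dilemma of [11], with $\pi_i=2a_j-a_i^2$ on $[0,1]^2$, satisfies (10) directly: take $a_i=0$ and $a_j=\sqrt s$.

### 6.2 Finite Games

**Proposition 2.**

(a) In a finite two-player game with a unique Nash payoff, $E(T)=\{0\}$ for every $T$.

(b) Some $2\times2\times2$ game has a unique Nash equilibrium and yet has cooperative equilibria for all large $T$.

*Proof.* (a) For nonempty $I\subseteq A_1$ and $J\subseteq A_2$, let $P_{IJ}(s)$ be the set of profiles supported in $I\times J$ at which every action in $I$ or $J$ has deviation gain at most $s$. With two players, this set is given by linear inequalities in which $s$ appears only on the right-hand side.

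If $P_{IJ}(0)$ is empty, then by compactness so is $P_{IJ}(s)$ for small $s$. Otherwise we use Hoffman's bound [12]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Every point of $P_{IJ}(s)$ is then within $O(s)$ of a Nash equilibrium, whose payoff is $0$.

Hence $F_i(s,s)\le cs$ for some $c$, first for small $s$ and then, by boundedness, for all $s$. Gronwall's inequality applied to $\max_i\varepsilon_i^*$ gives $\varepsilon^*=0$. Theorem 1 completes the proof.

(b) Let $a_1\in\{0,1\}$ and $a_2,a_3\in\{-1,1\}$, with
$$\pi_1=a_2-a_1a_2a_3,\qquad \pi_2=a_1+a_2\Big(\frac{a_1}2-a_3\Big),\qquad \pi_3=a_1+a_3\Big(a_2-\frac{a_1}2\Big).$$
Let $m_i$ be the mean of $a_i$, and suppose that players 2 and 3 play best replies. If $m_2>m_1/2$, then $m_3=1$, which forces $m_2=-1$, a contradiction. The opposite inequality fails in the same way. So $m_2=m_1/2$, and player 2's indifference gives $m_3=m_1/2$. Action $1$ then costs player 1 the amount $m_1^2/4$. The unique Nash equilibrium is therefore $m=0$, with payoff $0$.

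For $x\in(0,1]$, the profile $m=(x,x/2,x/2)$ is $(x^2/4,0,0)$-enforceable. Its payoff is $(x/2-x^3/4,\ x,\ x)$, and each coordinate is at least $x/4$. Thus (10) holds and Theorem 3(a) applies. ∎

For finite games the differential equation can be replaced by an algebraic test. Let $M$ bound all deviation gains, so that raising a coordinate of $\varepsilon$ beyond $M$ does not change $F$. For $J\subseteq N$ and $\varepsilon\in\mathbb R_+^{N\setminus J}$, extend $\varepsilon$ by the value $M$ on $J$, and let $F^J(\varepsilon)$ consist of the coordinates of $F$ outside $J$. Call $J$ *closed* if, for some $\kappa>0$, no nonzero $\varepsilon$ satisfies $F^J(\varepsilon)\ge\kappa\varepsilon$.

**Theorem 4.** In a finite game under the error model, $S$ is the smallest closed set. If the payoffs are rational, then $S$ is computable, and so is the answer to whether all players are active.

*Proof.* Let $J$ be closed, and suppose that $S\not\subseteq J$. Let $\varepsilon(t)$ consist of the coordinates of $\varepsilon^*(t)$ outside $J$, and let $t_0$ be the last time at which it vanishes. For $t>t_0$, equation (1) gives
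$$0\ne\varepsilon(t)\le(t-t_0)F^J(\varepsilon(t)).$$
Taking $t=t_0+1/\kappa$ contradicts closedness. Hence $S\subseteq J$.

Now suppose that $S$ is not closed. For each $s>0$ there is a nonzero $\gamma(s)\ge0$ with $\gamma(s)\le sF^S(\gamma(s))$. The map $F^S$ is semialgebraic by the Tarski–Seidenberg theorem. So $\gamma$ can be chosen semialgebraic, by definable choice [17].

Near zero, each coordinate of $\gamma$ either vanishes or has a convergent Puiseux expansion with a positive leading coefficient. The leading exponent is at least $1$, because $F$ is bounded. On some interval $(0,s_0]$, the curve $\gamma$ is therefore $C^1$ and nondecreasing, tends to $0$, and satisfies
$$\gamma'(s)\le P\gamma(s)/s\le PF^S(\gamma(s))$$
for a constant $P$.

By (2), choose $t_1$ with $\varepsilon^*_j(t_1)\ge M$ for all $j\in S$. Keep the coordinates of $\varepsilon^*$ in $S$, and replace the others by $\gamma(\min\{(t-t_1)^+/P,\ s_0\})$, with $\gamma(0)=0$. The result is a subsolution that is nonzero outside $S$, a contradiction.

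Finally, closedness of a given set is a first-order statement over the reals. With rational payoffs it is decidable by Tarski's theorem. ∎

## 7 Numerical Examples

We compare forgiveness with grim trigger in two symmetric games under perfect monitoring. Write $\pi(x)$ and $d(x)$ for the payoff and the deviation gain when both players choose $x$.

Both examples use a plan $x(t)$ and a retaliation action $r(t)$. The players choose $r(t)$ if someone departed from the prescription at the previous move, and $x(t)$ otherwise. Conforming leads back to the plan from either state, so the values of the two states differ by $\pi(x(t))-\pi(r(t))$. By Lemma 1, these strategies form an equilibrium if
$$\max\{d(x(t)),d(r(t))\}\le\int_0^t\big[\pi(x(s))-\pi(r(s))\big]ds\qquad\text{for all }t\le T. \tag{11}$$

### 7.1 Prisoner's Dilemma with Sabotage

Let $A_i=[-1,1]$ and $\pi_i=B(a_j)-a_i^2$, where $B(a)=2a^2$ for $a\ge0$ and $B(a)=a$ for $a\le0$. The action $0$ is strictly dominant. The symmetric payoff is strictly increasing, and $d(a)=a^2$ increases on $[0,1]$, as assumed in [11, 13, 15].

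Consider any equilibrium in which $w(h,y)\ge0$ everywhere. This class contains the grim trigger equilibria with pure plans and the Limited Retaliation equilibria of [11]. Let $M(t)$ be the supremum of $w_i(h,y)$ over players, signals and histories with time at most $t$. At such a history, Lemma 1 forces $a_i^2\le M(t)$ almost surely, so $v_i(h)\le3M(t)$. Hence $M(t)\le3\int_0^tM(s)\,ds$, which gives $M=0$. Every such equilibrium therefore plays $0$ throughout.

Now take $r(t)=-\min\{t/2,1\}$, with $x(t)=1$ for $t\ge2$ and $x(t)=0$ otherwise. The right side of (11) is at least $\min\{t^2/4,1\}$, which equals the left side. For $T\ge2$, each player obtains $e^{-2}\approx0.135$.

### 7.2 Cournot Competition

In the symmetric linear Cournot duopoly, write each quantity as $q^N(1-x)$, where $q^N$ is the Nash quantity. In units of the Nash profit, the gain over Nash and the deviation gain are
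$$\pi(x)=x-2x^2,\qquad d(x)=\tfrac94x^2.$$
Full collusion is $x=1/4$, with surplus $1/8$.

The optimal symmetric grim trigger plan reaches $x=1/4$ at time $18\ln(17/16)$, with a binding incentive constraint [13, 15]. For longer horizons it pays $(16/17)^{18}\big(d(1/4)+1/8\big)$.

Instead take $x(t)=\min\{4t/9,\,1/4\}$ and $r(t)=-x(t)$. The integrand in (11) is $2x(s)$. Both sides equal $4t^2/9$ for $t\le9/16$, and the constraint is slack for larger $t$. For $T\ge9/16$, integration by parts gives the payoff
$$\int_0^{9/16}\frac49\Big(1-\frac{16t}9\Big)e^{-t}\,dt=\frac{64e^{-9/16}-28}{81}.$$

| Strategy | Long-horizon payoff | Share of collusive surplus |
|---|---|---|
| Optimal symmetric grim trigger | $\frac{17}{64}(16/17)^{18}\approx0.0892$ | 71.4% |
| Retaliation for one revision | $(64e^{-9/16}-28)/81\approx0.1045$ | 83.6% |

Hao et al. [11] note that, without errors, grim trigger does better than their strategies. The two examples show that this ranking depends on retaliating with the Nash action. A prompt return to the plan can make a harsher action credible.

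## 8 Conclusions and Future Work

For simultaneous revisions with independent public signals and a public lottery, one differential equation determines whose payoffs can be moved before a deadline. Given that set of players, the equilibrium payoffs agree with those of a repeated game, up to scale and closure. In the error model this settles when cooperation is possible, and the answer is the same for every limit $k\in(0,1)$ on retaliation.

We have not determined the largest attainable scale in a given direction, and we do not claim that the equilibria of Section 7 are optimal. Two extensions also seem to need new ideas. With player-specific revision times, the standing actions become a state variable. With a single aggregate signal, such as a market price, one player's bonus disturbs the incentives of the others, so Algorithm 1 no longer applies.
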